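\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumptions}{General assumptions (H)}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{Eradication or Invasion in Cancer--Bacterial Therapy:\\ A Sharp Oxygen-Tolerance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farkane and Lassounon proposed a five-species reaction--diffusion model of bacterial cancer therapy. Their simulations suggested that lasting tumor control needs either sustained tumor hypoxia or more oxygen-tolerant bacteria. We determine when this model can eliminate a tumor. Let $g$ be the net growth rate of the bacteria in healthy tissue. In $\R^d$ there is an explicit $g_*>0$ such that exponential eradication is possible if and only if $g>g_*$. The threshold is independent of the hypoxia generated by the tumor, of the cytokine response and of the potency of the bacterial signal. Below it, every inoculum and every bounded image-guided dosing schedule leave the invasion front within a bounded distance of the untreated front. Above it, the outcome is all or nothing, and one local dose, independent of the size and position of the tumor, eradicates it at an explicit rate. In bounded tissue, eradication is possible if and only if $g\ge0$. The system has no comparison principle and its solutions can grow exponentially. The proofs rest on a self-limitation estimate that covers such solutions.
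\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
The model of \cite{FL} couples a tumor with bacteria, oxygen, cytokines and a cytotoxic quorum-sensing signal. That paper treats well-posedness, homogeneous equilibria and neural-network approximation. Its biological conclusion is drawn from simulations over thirty days: durable control may require keeping the tumor hypoxic, or making the bacteria more tolerant to oxygen. It leaves open whether either strategy can eliminate a tumor, how much tolerance is needed, and whether a larger dose can compensate for a weaker strain. We answer these three questions.

\subsection{Biological Context of Tumor Targeting}
Anaerobic bacteria are attractive because a tumor creates the hypoxic niche in which they grow. In the model they can multiply much faster inside the tumor than outside, and their signal acts at a distance. One might therefore expect a well-targeted strain to overtake the tumor margin and destroy it.

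We show that targeting limits itself. Where bacteria are abundant the tumor dies, oxygen returns, cytokines decay, and the bacterial growth rate relaxes to its value $g$ in healthy tissue. For a weak strain this removes the benefit of hypoxia. For a strong strain it removes the protection that cytokines give the tumor.

\subsection{Existing Mathematical Results}
An untreated tumor follows the Fisher--KPP equation. Its spreading speed is classical \cite{AW}, and the logarithmic correction to its front is due to Bramson \cite{Br} and G\"artner \cite{Ga}; see also \cite{HNRR,Du,RRR}.

The closest rigorous work on systems is that of Ducrot, Giletti and Matano \cite{DGM}. They prove that a predator which declines without its prey does not change the speed of a KPP prey. Their systems have two components and bounded solutions, and they obtain boundedness from the fact that abundant predators exhaust the prey. Slowing or reversal of an invasion by predators is studied in \cite{OL,MCBS}, and fronts in oncolytic virotherapy in \cite{MDF,MH}. These works do not cover an agent that kills through a diffusing signal, is both helped and hindered by its target, and may grow without bound. To our knowledge, no eradication criterion was known for the model of \cite{FL}.

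We borrow three further ideas. The speed $c_S$ below is the possibly anomalous speed of a triangular linear system, known from \cite{WLL,Bi,Ho}. Our lower bound at the front follows the moving Dirichlet boundary strategy of \cite{HNRR,Du}. Our lower bound behind the front uses a compactness argument of the type in \cite{DJ,Ji}.

\subsection{Contributions}
We obtain four results. The thresholds $0<g_*\le g^*$ are given in \eqref{thresholds}.
\begin{enumerate}
\item \textbf{A sharp criterion for eradication.} In $\R^d$, exponential eradication is possible exactly when $g>g_*$ (Theorem~\ref{main}). No smallness condition is imposed on any coupling.
\item \textbf{Failure of every dose below the threshold.} If $g<g_*$, the front stays within a bounded distance of the untreated front, even under repeated dosing and even when the bacteria grow exponentially.
\item \textbf{An all-or-nothing law above the threshold.} If $g>g_*$, the tumor either invades with bounded delay or decays at an explicit exponential rate. One fixed local dose eradicates every tumor. If $g>g^*$, any nonzero dose does.
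\item \textbf{The criterion in bounded tissue.} With Neumann conditions, eradication is possible exactly when $g\ge0$. For $g<0$, the tumor eventually exceeds a positive level independent of dose and potency (Theorem~\ref{bounded}).
\end{enumerate}
Section~\ref{s:model} recalls the model and Section~\ref{s:analysis} proves the self-limitation estimates. Sections~\ref{s:inv} and~\ref{s:erad} treat invasion and eradication, and end with the main theorems. Section~\ref{s:disc} applies them to the parameters of \cite{FL}, and Section~\ref{s:concl} concludes. The appendix examines sharpness and bacterial crowding.

\section{Mathematical Modeling}\label{s:model}

\subsection{The Dimensionless System}
Let $T,B,O,I,S$ denote tumor, bacteria, oxygen, cytokines and signal. We consider, in $(0,\infty)\times\Omega$,
\begin{equation}\label{sys}
\begin{cases}
\partial_tT=\Delta T+T(r-T-\alpha S),\\
\partial_tB=d_B\Delta B+aB+u,\qquad a:=\dfrac{\mu\kappa}{\kappa+O}-b-\beta I,\\
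\partial_tO=d_O\Delta O-\gamma TO+\varrho(1-O),\\
\partial_tI=d_I\Delta I+T-\eta I,\\
\partial_tS=d_S\Delta S+B-\lambda S.
\end{cases}
\end{equation}
For $u=0$ this is the dimensionless system of \cite[Section 3.2]{FL}, with $r=1-t_0$ and the subscripts $0$ dropped. We have added an injection rate $u(t,x)\ge0$ to allow repeated dosing. The parameter $\kappa=K_H/O_{vas}$ measures oxygen tolerance. In healthy tissue $O=1$ and $I=0$, so the bacterial growth rate there is
\[
g:=\frac{\mu\kappa}{\kappa+1}-b.
\]

\subsection{Speeds and Thresholds}
The speed and the front position of the untreated tumor are
\[
c_T=2\sqrt r,\qquad m(t)=c_Tt-\chi\ln\max(t,1),\qquad \chi=\frac{d+2}{c_T}.
\]
Let $\nu_S$ be the positive root of $d_S\nu^2-c_T\nu-\lambda=0$, and define
\begin{equation}\label{thresholds}
g^*=\frac r{d_B},\qquad
g_*=\max_{0<\nu\le\nu_S}(c_T\nu-d_B\nu^2)=
\begin{cases}
g^*&\text{if } d_S\le 2d_B+\lambda d_B^2/r,\\
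c_T\nu_S-d_B\nu_S^2&\text{otherwise.}
\end{cases}
\end{equation}
For $g>0$, the speed of the signal in healthy tissue is
\[
c_S=\min_{\nu>0}\frac{H(\nu)}\nu,\qquad H(\nu)=\max\{d_B\nu^2+g,\ d_S\nu^2-\lambda\}.
\]

\begin{lemma}\label{speed}
Let $g>0$. Then $c_S-c_T$ has the sign of $g-g_*$. Moreover, for $0<c<c_S$ there are $\theta\in(0,1)$ and $v_1,v_2\in\R$ such that $\theta v_1+(1-\theta)v_2=c$ and
\begin{equation}\label{action}
\theta\Big(\frac{v_1^2}{4d_B}-g\Big)+(1-\theta)\Big(\frac{v_2^2}{4d_S}+\lambda\Big)<0.
\end{equation}
\end{lemma}
\begin{proof}
For $\nu>0$, the inequality $H(\nu)\le c_T\nu$ means that $\nu\le\nu_S$ and $g\le c_T\nu-d_B\nu^2$. The same holds with strict inequalities, which gives the first claim.

For $c\in\R$, let $F(c)$ be the infimum of the left side of \eqref{action} under the stated constraint. This expression is jointly convex in $(\theta,\theta v_1,(1-\theta)v_2)$ and is at least $-g$, so $F$ is finite and convex. Maximizing over $v_1,v_2$ and then over $\theta$ shows that its Legendre transform is $H$. Hence $F(c)=\max_{\nu\in\R}(c\nu-H(\nu))$, which is negative for $0<c<c_S$.
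\end{proof}

\section{Mathematical Analysis}\label{s:analysis}

\subsection{Assumptions and Basic Estimates}
\begin{assumptions}
The tissue $\Omega$ is $\R^d$, $d\ge1$, or a smooth bounded connected domain with Neumann conditions. We have $0<r\le1$ and $\beta,\gamma\ge0$, and the other coefficients are positive. The initial data are continuous and nonnegative on $\overline\Omega$, with
\[
T_0\le1,\qquad O_0\le1,\qquad I_0\le1/\eta,\qquad T_0\not\equiv0,\qquad B_0\not\equiv0.
\]
If $\Omega$ is bounded, then $u=0$. If $\Omega=\R^d$, then $T_0,B_0,S_0$ have compact support, and $u\ge0$ is bounded, locally H\"older continuous, and zero for $|x|\ge m(t)+R_u$, for some $R_u$.
\end{assumptions}

These assumptions hold throughout. Multiplying $(B,S,u)$ by $\alpha$ reduces the system to $\alpha=1$, which we assume in all lemmas, propositions and proofs. A constant is \emph{structural} if it depends only on $\Omega$ and on the coefficients other than $\alpha$. The letter $C$ denotes constants that may change from line to line.

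Scalar comparison gives $0\le T,O\le1$ and $0\le I\le1/\eta$, so that
\[
|a|\le A:=\mu+b+\beta/\eta.
\]
Thus $B$ and $S$ solve linear equations with bounded coefficients. The solution is therefore global, bounded on finite time intervals, and classical with $T,B>0$ for $t>0$. In $\R^d$, the functions $T,B,S$ decay faster than any exponential in $|x|$, locally uniformly in $t$. With $P_s=e^{s\Delta}$, comparison and Duhamel's formula give
\begin{align}
B(t+s)&\ge e^{-As}P_{d_Bs}B(t),\label{Blow}\\
B(t+s)&\le e^{As}\Big(P_{d_Bs}B(t)+\int_0^sP_{d_B(s-s')}u(t+s')\dd s'\Big),\label{Bup}\\
S(t+s)&\ge\int_0^se^{-\lambda(s-s')-As'}P_{d_S(s-s')+d_Bs'}B(t)\dd s'.\label{Slow}
\end{align}
We write $G_s$ for the Gaussian kernel of $P_s$ in $\R^d$, and
\[
q_R(t,x)=\int_{\Omega\cap\{|y-x|<R\}}B(t,y)\dd y
\]
for the local bacterial load. Since $G_{d_B}(z)\le CG_{2d_B}(z')$ for $|z-z'|<1$, in $\R^d$ we have
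\begin{equation}\label{load}
P_{d_B}B(t)\le CP_{2d_B}q_1(t,\cdot).
\end{equation}

We will use the usual subsolutions on moving balls. Given $D,\eps>0$, take $R\ge2$ so large that the principal Dirichlet eigenvalue of $-D\Delta$ in $\{|y|<R\}$ is at most $\eps$. Let $\phi>0$ be an eigenfunction and $\Phi_v(y)=e^{-v\cdot y/(2D)}\phi(y)$ for $v\in\R^d$. Then
\begin{equation}\label{ball}
(\partial_t-D\Delta)\Phi_v(x-tv)\le\Big(\frac{|v|^2}{4D}+\eps\Big)\Phi_v(x-tv)\qquad\text{for }|x-tv|<R.
\end{equation}

We also need the following known result (\cite{Br} for $d=1$; \cite{Ga} and \cite[Theorem 1.1]{RRR} in general). Let $\partial_tV=\Delta V+rV(1-V)$ in $\R^d$, where $V(0)$ is continuous, compactly supported, valued in $[0,1]$ and equal to $1$ on a ball centered at $0$. Then $V(t,x)\to0$ as $|x|-m(t)\to\infty$, uniformly in $t\ge0$. Since $r\le1$, we have $T\le V$ if the ball is large. Hence
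\begin{equation}\label{gartner}
\lim_{L\to\infty}\ \sup\{T(t,x):t\ge0,\ |x|\ge m(t)+L\}=0.
\end{equation}

\begin{remark}[Image-guided dosing]
The bound \eqref{gartner} does not use the support condition on $u$. So (H) covers every bounded, locally H\"older schedule that injects only within a fixed distance of points where $T$ exceeds, or has exceeded, a fixed detection level.
\end{remark}

\begin{definition}
The tumor is \emph{eradicated} if $\|T(t)\|_\infty\to0$. For $\Omega=\R^d$, it \emph{invades} if there are $\delta,L>0$ such that $T(t,x)\ge\delta$ on the sphere $|x|=m(t)+L$ for all large $t$.
\end{definition}
By \eqref{gartner}, the outermost point at which an invading tumor has density $\delta$ lies at distance $m(t)+O(1)$ in every direction, as it does without treatment.

\subsection{Self-Limitation of Tumor Targeting}
In the next two lemmas, the constants depend only on the displayed arguments and on structural quantities.

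\begin{lemma}[Finite memory]\label{memory}
For every $\eps>0$ there is $\ell=\ell(\eps)\ge1$ with the following property. If $t\ge\ell$ and $T\le1/\ell$ on $[t-\ell,t]\times\{|y-x|\le\ell\}$, then $|a(t,x)-g|\le\eps$.
\end{lemma}
\begin{proof}
In $\R^d$, Chebyshev's inequality gives $(P_{d_Is}T(t-s))(x)\le1/\ell+2d\,d_Is/\ell^2$ for $0\le s\le\ell$. In a bounded domain we take $\ell\ge\operatorname{diam}\Omega$, and the second term is absent. Thus
\[
I(t,x)\le\frac{e^{-\eta\ell}}\eta+\int_0^\ell e^{-\eta s}(P_{d_Is}T(t-s))(x)\dd s\le\frac C\ell.
\]
The function $W=1-O$ satisfies $\partial_tW-d_O\Delta W+\varrho W\le\gamma T$, so $W(t,x)\le C/\ell$ in the same way. Finally, $|a-g|\le(\mu/\kappa)W+\beta I$.
\end{proof}

\begin{lemma}[Clearance]\label{clear}
For every $\eps>0$ there is $\tau=\tau(\eps)$, and for every $R>0$ there is $K=K(\eps,R)\ge1$, such that
\[
t\ge\tau,\quad q_R(t-\tau,x)\ge K\quad\Longrightarrow\quad|a(t,x)-g|\le\eps.
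\]
\end{lemma}
\begin{proof}
Let $\Omega=\R^d$. For $\Lambda>r$ and $t_1\ge1$,
\begin{equation}\label{kill}
S\ge\Lambda\ \text{ on }[t_1-1,t_1]\times\{|y-y_1|\le1\}\quad\Longrightarrow\quad T(t_1,y_1)\le\frac{2d+1}{\Lambda-r}.
\end{equation}
Indeed, $\frac{2d+1}{\Lambda-r}+|y-y_1|^2+t_1-s$ is a supersolution for $\partial_s-\Delta+\Lambda-r$ in this cylinder, and is at least $1$ on its parabolic boundary.

Take $\tau=\ell+2$. By \eqref{Slow}, the hypothesis implies $S\ge c_0K$ on $[t-\ell-1,t]\times\{|y-x|\le\ell+1\}$, where $c_0=c_0(\ell,R)>0$. For large $K$, \eqref{kill} gives the hypothesis of Lemma~\ref{memory}.

In a bounded domain, positivity of the Neumann kernel gives $S\ge c_0K$ on $[t-\ell-1,t]\times\Omega$. Then $T\le e^{r-c_0K}$ on $[t-\ell,t]\times\Omega$, and we conclude in the same way.
\end{proof}

A large value of $B$ need not come from a large load nearby, since it may have diffused from far away. An exponential bound on the past excludes this.

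\begin{lemma}[Self-limitation]\label{self}
Let $\Omega=\R^d$, $\eps,\Gamma>0$ and $\tau=\tau(\eps)$. There is $K'$, depending only on $\eps$, $\Gamma$, $\|u\|_\infty$ and structural quantities, such that $|a(t,x)-g|\le\eps$ whenever
\[
t\ge\tau,\qquad B(t,x)\ge K',\qquad B(t-\tau,y)\le\Gamma e^{\Gamma|y-x|}B(t,x)\quad\text{for all }y.
\]
\end{lemma}
\begin{proof}
By \eqref{Bup},
\[
e^{-A\tau}B(t,x)\le G_{d_B\tau}(0)\,q_R(t-\tau,x)+\Gamma B(t,x)\int_{|z|\ge R}G_{d_B\tau}(z)e^{\Gamma|z|}\dd z+\tau\|u\|_\infty.
\]
Choose $R$ so that the middle term is at most half of the left side. For large $K'$ we get $q_R(t-\tau,x)\ge K(\eps,R)$, and Lemma~\ref{clear} applies.
\end{proof}

Targeting also disappears ahead of the front. Since $m$ is Lipschitz, \eqref{gartner} and Lemma~\ref{memory} give, for each $\eps>0$, a number $L_\eps$ such that
\begin{equation}\label{ahead}
|a-g|\le\eps\quad\text{and}\quad u=0\qquad\text{for }t\ge L_\eps,\ |x|\ge m(t)+L_\eps.
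\end{equation}

\section{Invasion Analysis}\label{s:inv}
In this section $\Omega=\R^d$. We say that the bacteria are \emph{confined} if, for some $M>0$ and $\nu\in(0,\nu_S)$,
\begin{equation}\label{conf}
B(t,x)\le Me^{-\nu(|x|-m(t))}\qquad\text{for all }t\ge0,\ x\in\R^d.
\end{equation}
This bound allows exponential growth behind the front. For a unit vector $n$ we put $E_n(t,x)=e^{-\nu(x\cdot n-m(t))}$.

\subsection{Confinement of the Bacteria}
\begin{proposition}\label{confine}
If $g<g_*$, the bacteria are confined. If $g<0$, then also $\limsup_{t\to\infty}\|B(t)\|_\infty\le K'$, where $K'$ is structural when $u=0$.
\end{proposition}
\begin{proof}
\textbf{Step 1. A contact point.} Choose $\nu\in(0,\nu_S)$ and $\eps>0$ with $c_T\nu-d_B\nu^2=g+4\eps$. The function
\[
Z(t)=\max_xB(t,x)e^{\nu(|x|-m(t))}
\]
is finite and continuous. Suppose that it is unbounded. For large $M$, let $t$ be the first time at which $Z=M$, and let $x$ attain the maximum. Note that $t\to\infty$ as $M\to\infty$. Choose $n$ with $x\cdot n=|x|$. Then $B\le ME_n$ up to time $t$, with equality at $(t,x)$. At this point, for large $M$,
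\begin{equation}\label{contact}
a+\frac uB=\frac{\partial_tB-d_B\Delta B}{B}\ge\nu m'(t)-d_B\nu^2\ge g+3\eps.
\end{equation}

\textbf{Step 2. Contradiction.} By \eqref{ahead} and \eqref{contact}, we have $|x|<m(t)+L_\eps$. Hence $B(t,x)\ge Me^{-\nu L_\eps}$. Since $m(t-\tau)\le m(t)$ for large $t$, we also have
\[
B(t-\tau,y)\le Me^{-\nu(|y|-m(t))}\le e^{\nu|y-x|}B(t,x).
\]
For large $M$, Lemma~\ref{self} gives $a(t,x)\le g+\eps$, and also $u/B\le\eps$ at $(t,x)$. This contradicts \eqref{contact} and proves \eqref{conf}.

\textbf{Step 3. The case $g<0$.} Take $\eps=|g|/4$, $\Gamma=e^{\eps\tau}$, and $K'\ge\|u\|_\infty/\eps$ as in Lemma~\ref{self}. Choose $M>0$ so that $B<K'+Me^{-\eps t}$ for $t\le\tau$. At a first contact with this barrier, Lemma~\ref{self} applies and gives
\[
-\eps B\le aB+u\le(g+2\eps)B=-2\eps B,
\]
which is impossible.
\end{proof}

\subsection{Escape of the Tumor Front}
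\begin{proposition}\label{escape}
If the bacteria are confined, the tumor invades.
\end{proposition}
\begin{proof}
\textbf{Step 1. The signal.} Since $\nu<\nu_S$, the factor in
\[
(\partial_t-d_S\Delta+\lambda)E_n=(\nu m'-d_S\nu^2+\lambda)E_n
\]
has a positive limit as $t\to\infty$. As $B\le ME_n$, comparison gives $S\le CE_n$ uniformly in $n$. In particular,
\begin{equation}\label{Sconf}
S(t+1,x)\le M'e^{-\nu(|x|-m(t))}.
\end{equation}

\textbf{Step 2. An explicit function.} Put $k=\sqrt r$ and $\sigma=\min(\nu,k)/3$. Fix $t_1>1$ such that $m(t)\ge kt$ and $m'(t)\ge0$ for $t\ge t_1$. For $L\ge1/\sigma$, set
\[
y=|x|-m(t)-L,\qquad z=1+\sigma y,\qquad\psi(y)=z-1+e^{-z}.
\]
We work in the region $t\ge t_1$, $z\ge0$. There $|x|\ge kt$, and
\[
0\le\psi\le z,\qquad\psi''=\sigma^2e^{-z},\qquad y\psi'-\psi=-ze^{-z}.
\]
Define $w=\Theta\psi$, where
\[
\Theta=\delta e^{C_0/t}\Big(\frac t{|x|}\Big)^{\frac{d-1}2}\exp\Big(-ky-\frac{(y-\chi)^2}{4t}\Big).
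\]
The operator $\partial_t-\Delta-r$ sends $(t/|x|)^{(d-1)/2}e^{-ky}Y(t,y)$ to the same prefactor multiplied by
\[
Y_t-Y_{yy}+\frac\chi tY_y-\frac3{2t}Y+\frac{(d-1)(d-3)}{4|x|^2}Y.
\]
Therefore
\[
\frac{(\partial_t-\Delta-r)w}{\Theta}=-\psi''+\frac{y\psi'-\psi}t+\Big(\frac{(d-1)(d-3)}{4|x|^2}-\frac{\chi(y-\chi)}{2t^2}-\frac{C_0}{t^2}\Big)\psi.
\]
Because $|x|\ge kt$ and $y\ge-1/\sigma$, we can fix $C_0>0$ so that the last bracket is nonpositive. Then $(\partial_t-\Delta-r)w\le-\sigma^2e^{-z}\Theta$.

\textbf{Step 3. The loss terms.} We have $w\le C\delta ze^{-3z}$, and \eqref{Sconf} gives $S(t+1,x)\le M'e^{-\nu(L-1/\sigma)}e^{-3z}$. For large $L$ and small $\delta$, it follows that $w+S(t+1,x)\le\sigma^2e^{-2z}$. Since $\psi\le e^z$, we obtain
\[
\partial_tw-\Delta w\le w\big(r-w-S(t+1,x)\big).
\]
So $w$ is a bounded subsolution of the equation of $T(t+1,x)$, and it vanishes at $z=0$.

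\textbf{Step 4. Comparison.} Since $S$ is bounded for $t\le t_1+1$,
\[
T(t_1+1,x)\ge C^{-1}\exp\Big(-\frac{(|x|+C)^2}{4(t_1+1)}\Big),\qquad w(t_1,x)\le C\delta\exp\Big(-\frac{|x|^2}{4t_1}+C|x|\Big).
\]
After decreasing $\delta$, we get $w(t,x)\le T(t+1,x)$ at $t=t_1$, hence for all $t\ge t_1$. On the sphere $|x|=m(t+1)+L$ we have $0\le y\le c_T$, and there $w$ has a positive lower bound independent of $t$.
\end{proof}

\section{Eradication Analysis}\label{s:erad}
We take $\Omega=\R^d$ unless stated otherwise.

\subsection{Ignition by a Local Dose}
A large colony clears the tissue into which it is about to move. We iterate this fact.

\begin{lemma}[Ignition]\label{ignite}
Let $g,\eps>0$ and $\tau=\tau(\eps)$. There is $N_\eps$, depending only on $\eps$ and structural quantities, such that $q_1(t_0,x_0)\ge N_\eps$ implies
\[
q_1(t_0+s,x_0+sv)\ge e^{\omega_v(s-\tau)}\qquad\text{for }s\ge\tau,
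\]
for every $v\in\R^d$ with $\omega_v:=g-|v|^2/(4d_B)-2\eps\ge0$.
\end{lemma}
\begin{proof}
Measure time and space from $(t_0,x_0)$. The velocities considered satisfy $|v|\le c_B:=2\sqrt{d_Bg}$. Take $R$ and $\Phi_v$ from \eqref{ball} with $D=d_B$. Put $R'=R+2c_B\tau+2$ and $K=K(\eps,R')$. Normalize $\phi$ so that $\int_{|y|<1}\Phi_v\ge K$ for all $|v|\le c_B$. The function
\[
w(s,x)=e^{\omega_v(s-\tau)}\Phi_v(x-sv)
\]
is a subsolution of the $B$ equation on $|x-sv|<R$ wherever $a\ge g-\eps$. By \eqref{Blow}, if $N_\eps$ is large, then for all $|v|\le c_B$,
\[
B(\tau,\cdot)\ge w(\tau,\cdot),\qquad q_2(s,0)\ge K\quad\text{for }0\le s\le\tau.
\]

Suppose that $B\ge w$ for $\tau\le s\le j\tau$, where $j\ge1$. Let $j\tau\le s\le(j+1)\tau$ and $|x-sv|\le R$. If $j=1$, the ball of radius $R'$ about $x$ contains $\{|y|<2\}$. If $j\ge2$, it contains the unit ball about $(s-\tau)v$, on which $B(s-\tau,\cdot)\ge w(s-\tau,\cdot)$. In both cases $q_{R'}(s-\tau,x)\ge K$, so $a(s,x)\ge g-\eps$ by Lemma~\ref{clear}. Comparison extends $B\ge w$ up to time $(j+1)\tau$. The lemma follows by induction.
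\end{proof}

For $g>0$ we define the structural dose $N_*=N_{g/4}$.

\begin{proposition}\label{spread}
Let $g>0$. Then $B$ is unbounded if and only if $q_1(t_0,x_0)\ge N_*$ for some $t_0\ge0$ and some $x_0$. In this case $B(t,x)\to\infty$ exponentially for every $x$, and
\begin{equation}\label{Sspread}
\lim_{t\to\infty}\ \inf_{|x|\le ct}S(t,x)=\infty\qquad\text{for every }c\in(0,c_S).
\end{equation}
Otherwise $B\le C(N_*+\|u\|_\infty)$ for $t\ge1$, with $C$ structural.
\end{proposition}
\begin{proof}
If $q_1<N_*$ everywhere, \eqref{Bup} and \eqref{load} give the last bound. If $q_1(t_0,x_0)\ge N_*$, Lemma~\ref{ignite} with $v=0$ shows that $q_1(t,x_0)$ grows at least at rate $g/2$. By \eqref{Blow}, so does $B(t,x)$ for each $x$. In particular, every level $N_\eps$ is eventually reached.

Fix $0<c<c_S$ and take $\theta,v_1,v_2$ from Lemma~\ref{speed}. Choose $\eps>0$ with
\[
\omega:=\theta\Big(g-\frac{v_1^2}{4d_B}-2\eps\Big)-(1-\theta)\Big(\lambda+\frac{v_2^2}{4d_S}\Big)>0,
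\]
and measure time and space from a point where $q_1\ge N_\eps$. Let $x=ctp$ with $|p|\le1$. Lemma~\ref{ignite}, with $v=v_1p$, bounds the load at time $\theta t$ in the unit ball about $\theta tv_1p$. Every point of this ball is within $(1-\theta)|v_2|t+1$ of $x$. Apply \eqref{Slow} from time $\theta t$, keeping only $0\le s'\le1$. The heat kernel then has time parameter $d_S(1-\theta)t+O(1)$, and for large $t$ we get
\[
S(t,x)\ge C^{-1}t^{-d/2}e^{\omega t}
\]
uniformly in $p$. Since $c<c_S$ is arbitrary, the change of origin does not affect \eqref{Sspread}.
\end{proof}

\subsection{Solutions without Ignition}
\begin{proposition}\label{noignition}
If $g>0$ and $B$ is bounded, then $g\le g^*$ and the bacteria are confined.
\end{proposition}
\begin{proof}
Suppose that $g>g^*=c_T^2/(4d_B)$. Choose $|v|>c_T$ and $\eps>0$ with $\omega_v>0$. For large $t$, the ball $|x-tv|\le R$ lies in the region \eqref{ahead}. A small multiple of $e^{\omega_vt}\Phi_v(x-tv)$ then stays below $B$, which contradicts boundedness.

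Now take $\eps=g/4$ and write $\xi=|x|-m(t)$. Let $t\ge L_\eps$ and suppose that $s:=(\xi-L_\eps-R)/c_T\ge1$. The ball of radius $R$ about $x$ stays in the region \eqref{ahead} during $[t,t+s]$. By \eqref{Blow}, $B(t+1,y)\ge C^{-1}q_1(t,x)\Phi_0(y-x)$ on this ball. Comparison gives
\[
\sup B\ge B(t+s,x)\ge C^{-1}q_1(t,x)e^{g(s-1)/2}.
\]
Since $q_1$ is also bounded, it follows that $q_1\le Ce^{-\nu\xi}$ for all $x$ and $t\ge L_\eps$, whenever $0<\nu\le g/(2c_T)$. We also have $u\le Ce^{-\nu\xi}$. Taking $\nu<\nu_S$, we obtain \eqref{conf} from \eqref{Bup} with $s=1$ and \eqref{load}.
\end{proof}

\begin{lemma}[Regrowth]\label{regrowth}
Let $\Omega$ be $\R^d$ or bounded, $u=0$, $g\ne0$ and $K_0>0$. There is $\delta_*>0$, depending only on $K_0$ and structural quantities, with the following property. If $\limsup_{t\to\infty}\|B(t)\|_\infty\le K_0$, then for all large $t$,
\begin{equation}\label{regrow}
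\partial_tT-\Delta T\ge\frac r4T\qquad\text{wherever }T\le\delta_*.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to find $\delta_*\le r/4$ such that, at large times, $T\le\delta_*$ implies $S\le r/2$. If there is none, there are solutions and points $(t_j,x_j)$ with $T_j(t_j,x_j)\to0$ and $S_j(t_j,x_j)>r/2$. We can take $t_j\ge j$ so late that $B_j$ and $S_j$ are bounded on $[t_j-j,\infty)\times\Omega$ independently of $j$.

Translate by $t_j$ in time, and by $x_j$ in space if $\Omega=\R^d$. By parabolic estimates, a subsequence of $(T_j,B_j,S_j)$ converges locally uniformly to a bounded nonnegative limit $(T,B,S)$ on $\R\times\overline\Omega$. At some point, $T=0$ and $S\ge r/2$. The strong maximum principle, Hopf's lemma and uniqueness give $T\equiv0$. By Lemma~\ref{memory}, $a_j\to g$ locally uniformly, so
\[
B(t+s)=e^{gs}P_{d_Bs}B(t)\qquad\text{for }t\in\R,\ s>0.
\]
If $g<0$, boundedness in the past forces $B\equiv0$. If $g>0$, boundedness in the future does so, because a nonzero nonnegative heat solution decays at most algebraically. Then $S$ is a bounded entire solution of $\partial_tS=d_S\Delta S-\lambda S$. Hence $S\equiv0$, a contradiction.
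\end{proof}

\subsection{Classification Result}
We now combine these estimates, and restore the potency $\alpha$ in the statements.

\begin{theorem}[Eradication or invasion]\label{main}
Assume \textup{(H)} with $\Omega=\R^d$.
\begin{enumerate}
\item[(a)] If $g<g_*$, the tumor invades, for every inoculum $B_0$ and every schedule $u$.
\item[(b)] Let $g>g_*$. If $B$ is bounded, the tumor invades. Otherwise $B\to\infty$ at every point, and
\begin{equation}\label{rate}
\lim_{t\to\infty}\frac1t\ln\|T(t)\|_{L^p(\R^d)}=r-\frac{c_S^2}4<0,\qquad1\le p\le\infty.
\end{equation}
The second case occurs whenever $B_0$ has mass at least $N_*/\alpha$ in some unit ball, whatever the other data. If $g>g^*$, it occurs for every $B_0\not\equiv0$.
\item[(c)] If $g=g_*$, then $\|T(t)\|_\infty$ does not decay exponentially.
\item[(d)] Let $u=0$ and $g\ne0$, and let $B$ be bounded, as it always is when $g<0$. There are a structural $\delta_*>0$ and some $L$ such that $T\ge\delta_*$ in $|x|\le m(t)-L$ for all large $t$.
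\item[(e)] If $0<g<g_*$ and $B$ is unbounded, the invading tumor is hollow: $T\to0$ uniformly in $|x|\le ct$ for every $c\in(0,c_S)$.
\end{enumerate}
In particular, a given tumor can be eradicated exponentially if and only if $g>g_*$.
\end{theorem}
\begin{proof}
\textbf{Step 1. The alternatives.} Part (a) follows from Propositions~\ref{confine} and~\ref{escape}. Propositions~\ref{escape}, \ref{spread} and~\ref{noignition} give all of (b) except \eqref{rate}. Part (e) follows from \eqref{Sspread} and \eqref{kill}.

\textbf{Step 2. Upper bound in \eqref{rate}.} By Lemma~\ref{speed}, $c_S>c_T$. Let $c_T<c<c_S$ and $\omega=c^2/4-r>0$. Comparison with planar exponential solutions of $\partial_t-\Delta-r$ gives
\[
T(t,x)\le Ce^{-\omega t}e^{-\frac c2(|x|-ct)}.
\]
For large $t$, \eqref{Sspread} gives $S\ge c^2/4$ in $|x|\le ct$. There $\partial_tT-\Delta T\le-\omega T$, so the maximum principle yields $T\le Ce^{-\omega t}$. Thus $\|T(t)\|_{L^p}\le Ct^de^{-\omega t}$ for large $t$. Now let $c\uparrow c_S$.

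\textbf{Step 3. Lower bound in \eqref{rate}, and part (c).} Assume only that $g\ge g_*$ and $\|T(t)\|_\infty\to0$. By Lemma~\ref{memory}, $a\to g$ uniformly. Let $c>c_S\ge c_T$, and choose $\nu>0$ with $H(\nu)<c\nu$. We have $u\le Ce^{-\nu(|x|-ct)}$. Comparison with multiples of $e^{-\nu(x\cdot n-ct)}$, first for $B$ and then for $S$, gives
\[
B+S\le Ce^{-\nu(|x|-ct)}.
\]
For $|v|>c$, it follows that $T+S\to0$ uniformly on each ball $|x-tv|\le R$. By \eqref{ball} with $D=1$, a small multiple of $e^{(r-|v|^2/4-2\eps)t}\Phi_v(x-tv)$ stays below $T$ for large $t$. Letting $\eps\downarrow0$ and $c,|v|\downarrow c_S$ gives
\[
\liminf_{t\to\infty}\frac1t\ln\|T(t)\|_{L^p}\ge r-\frac{c_S^2}4.
\]
This completes (b). For $g=g_*$ the right side is zero, which proves (c).

\textbf{Step 4. Part (d).} Propositions~\ref{confine} and~\ref{spread} give a structural $K_0$, so \eqref{regrow} holds for $t\ge t_2$ with a structural $\delta_*$. The tumor invades by Propositions~\ref{confine}, \ref{noignition} and~\ref{escape}. Hence, after increasing $t_2$, there are $L_0>0$ and $\delta_1\in(0,\delta_*)$ such that $T>\delta_1$ on the parabolic boundary of
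\[
\mathcal D=\{t\ge t_2,\ |x|\le m(t)+L_0\}.
\]
By \eqref{regrow}, $T$ cannot reach $\delta_1$ for a first time in the interior. So $T\ge\delta_1$ in $\mathcal D$.

Take the ball $|y|<R$ on which $-\Delta$ has principal Dirichlet eigenvalue $r/8$, with eigenfunction $\phi\le\phi(0)=1$. Define $s_0$ by $\delta_1e^{rs_0/8}=\delta_*$. If $t\ge t_2+s_0$ and $|x|\le m(t)-c_Ts_0-R$, the cylinder $[t-s_0,t]\times\{|y-x|\le R\}$ lies in $\mathcal D$. On it,
\[
w(s,y)=\delta_*e^{r(s-t)/8}\phi(y-x)
\]
satisfies $w\le\delta_*$ and $\partial_sw-\Delta w=rw/4$, and $w\le T$ on the parabolic boundary. Since \eqref{regrow} holds wherever $T<w$, comparison gives $T(t,x)\ge\delta_*$.
\end{proof}

\begin{remark}[Other targeting mechanisms]
The oxygen and cytokine equations enter this proof only through the bound $|a|\le A$ and Lemma~\ref{memory}. The theorem therefore holds, with the same thresholds, for any locally H\"older growth rate $a$ with these two properties. For example, one may add a term $\beta'T$ of either sign and any size, describing tumor-derived nutrients or direct clearance.
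\end{remark}

\subsection{Bounded Tissue}
In a bounded domain the tumor cannot outrun the signal, and the threshold drops to zero.

\begin{theorem}\label{bounded}
Assume \textup{(H)} with $\Omega$ bounded. There are structural constants $N_\Omega,\delta_*>0$ such that:
\begin{enumerate}
\item[(a)] If $g<0$, then $T\ge\delta_*$ in $\Omega$ for all large $t$.
\item[(b)] If $g\ge0$ and $\int_\Omega B(t_0)\ge N_\Omega/\alpha$ for some $t_0\ge0$, the tumor is eradicated exponentially.
\item[(c)] If $g>0$ and this load is never reached, then $T\ge\delta_*$ in $\Omega$ for all large $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q(t)=\int_\Omega B(t)$. Then $q'=\int_\Omega aB$, so $|q'|\le Aq$. Also $\|B(t+1)\|_\infty\le Cq(t)$ by \eqref{Bup}.

For $g<0$, apply Lemma~\ref{clear} with $\eps=|g|/2$ and $R>\operatorname{diam}\Omega$. If $t\ge\tau$ and $q(t)\ge e^{A\tau}K$, then $q(t-\tau)\ge K$, and so $q'(t)\le gq(t)/2$. Thus $\limsup q\le e^{A\tau}K$. In both (a) and (c), Lemma~\ref{regrowth} therefore applies with a structural $K_0$. By \eqref{regrow} and comparison with spatially constant functions, $\min T$ eventually grows until it reaches $\delta_*$, and then stays at least $\delta_*$.

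For (b), take $t_0=0$ and $J=1+(2+1/\eta)/\eta$. Let $[0,t_*)$ be the maximal interval on which $\int_0^t\|I\|_\infty<J$. Since $O\le1$ and $g\ge0$, we have $a\ge-\beta I$. So $B(t)\ge e^{-\beta J}P_{d_Bt}B(0)$ on this interval. The Neumann kernel of $P_{d_Bt}$ has a positive lower bound for $t\ge1/2$. Hence, if $N_\Omega$ is large, $S\ge2$ for $1\le t<t_*$. Then $T\le\min(1,e^{1-t})$ for $t<t_*$, and
\[
\int_0^{t_*}\|I\|_\infty\le\frac1\eta\Big(\|I(0)\|_\infty+\int_0^{t_*}\|T\|_\infty\Big)\le J-1.
\]
Therefore $t_*=\infty$.
\end{proof}

\section{Results and Discussion}\label{s:disc}

\subsection{Hypoxia versus Oxygen Tolerance}
Table~\ref{tab} summarizes Theorem~\ref{main}. None of $g$, $g_*$, $g^*$ involves the oxygen consumption $\gamma$, the vascular exchange rate $\varrho$, the cytokine parameters or the potency $\alpha$. Deepening the hypoxia produced by the tumor may change the residual density or the required dose, but it cannot move a strain across the threshold. Oxygen matters for the threshold only through $\kappa=K_H/O_{vas}$. Moreover, in every geometry considered, bacteria that decline in healthy tissue cannot eradicate the tumor.

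\begin{table}[ht]
\centering
\caption{Outcomes in $\R^d$ after a single inoculation.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Growth in healthy tissue}&\textbf{$B$ bounded}&\textbf{$B$ unbounded}\\
\midrule
$g<0$&solid invading tumor&does not occur\\
$0<g<g_*$&solid invading tumor&hollow invading tumor\\
$g_*<g\le g^*$&solid invading tumor&eradication\\
$g>g^*$&does not occur&eradication\\
\bottomrule
\end{tabular}
\end{table}

The values in \cite[Table 1]{FL} give $r=5/6$, $d_B=10$, $d_S=30$, $\lambda=1$, $\mu=5/3$ and $b=1/3$. Then $g_*=g^*=1/12$. In unbounded tissue, every dose fails if $K_H/O_{vas}<1/3$, and every dose succeeds if $K_H/O_{vas}>1/3$. In bounded tissue, eradication is possible exactly when $K_H/O_{vas}\ge1/4$. The tabulated ratio is $1/2$.

\subsection{Comparison with the Reported Coexistence State}
Two statements in \cite{FL} suggest stable control at low bacterial density. Both need correction.

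First, the coexistence equilibrium constructed there is stated to be stable. It is determined by a zero $\bar T\in(0,r)$ of the concave function
\[
f(T)=\frac{\mu\kappa(\varrho+\gamma T)}{\kappa(\varrho+\gamma T)+\varrho}-b-\frac\beta\eta T,
\]
under the assumption $f(0)>0>f(r)$. Concavity gives $f'(\bar T)<0$. Eliminating variables in the homogeneous linearization shows that $z>0$ is an eigenvalue if
\[
z(z+\bar T)(z+\lambda)+\alpha\bar T\bar B\Big(\frac{\mu\kappa\gamma\bar O}{(\kappa+\bar O)^2(z+\varrho+\gamma\bar T)}-\frac\beta{z+\eta}\Big)=0.
\]
The left side equals $\alpha\bar T\bar Bf'(\bar T)<0$ at $z=0$ and tends to $+\infty$ with $z$. Under that assumption the equilibrium is therefore unstable.

Second, the simulation in \cite{FL} ends near the dimensional values $T=0.01$, $S=0.05$. At these values the tumor grows at rate $0.3\cdot0.99-0.05-0.2\cdot0.05=0.237$ per day, so this is not a coexistence equilibrium. Our proofs use neither statement.

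\section{Conclusion}\label{s:concl}
In the model of \cite{FL}, the possibility of a cure is decided by how the bacteria behave in healthy tissue. In a bounded domain they must be able to sustain themselves there. In the whole space, exponential eradication also requires their signal to spread through healthy tissue faster than the tumor. When it does, one local dose suffices for tumors of every size. The price is exponential bacterial growth throughout the tissue, which the model does nothing to limit. These are statements about a deterministic continuum model, in which arbitrarily small tumor densities can regrow.

Some borderline questions remain. At $g=g_*$ we exclude exponential eradication but do not classify all solutions; Proposition~\ref{critical} shows that a third behavior occurs. At $g=0$ we do not describe the tumor behind the front, or small doses in bounded tissue. The exact inner radius of a hollow tumor is also open.

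\appendix
\section{Sensitivity of the Thresholds}
Here $\Omega=\R^d$ and $u=0$. We first show that both outcomes can occur when $g_*<g<g^*$, so that $g^*$ cannot be lowered in Theorem~\ref{main}(b).

\begin{proposition}
Let $0<g<g^*$ and $S_0=0$, and fix $T_0$. If $\beta$ is large and $B_0=\vartheta\bar B_0$, with $\bar B_0$ fixed and $\vartheta>0$ small enough, then $B$ is bounded and the tumor invades.
\end{proposition}
\begin{proof}
Choose $\eps>0$ and $c$ with $2\sqrt{d_B(g+\eps)}<c<2\sqrt{r-\eps}$. Consider the space-time kernels $k_O=\gamma e^{-\varrho s}G_{d_Os}$ and $k_I=e^{-\eta s}G_{d_Is}$ on $s>0$. Duhamel's formula gives $1-O\le e^{-\varrho t}+k_O*T$ and $I\ge k_I*T$. Since $0\le T\le1$, for every $M>0$,
\[
1-O\le e^{-\varrho t}+MI+\|(k_O-Mk_I)_+\|_{L^1}.
\]
The last term tends to zero as $M\to\infty$, by dominated convergence. As $a\le g+(\mu/\kappa)(1-O)-\beta I$, there is $t_1\ge1$ such that $a\le g+\eps$ for $t\ge t_1$ and all large $\beta$.

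As long as $S\le\eps$, the tumor dominates the solution of $\partial_tU=\Delta U+U(r-\eps-U)$ with $U(0)=T_0$. This solution is positive, and converges to $r-\eps$ uniformly in $|x|\le c't$ for each $c'<2\sqrt{r-\eps}$ \cite{AW}. Hence $I$ has a positive lower bound, independent of $\beta$ and $\vartheta$, for $t\ge t_1$ and $|x|\le ct$. For large $\beta$ we get $a\le0$ there.

Fix such a $\beta$ and put $\nu=c/(2d_B)$. Comparison with planar exponentials gives $B\le C\vartheta e^{-\nu(|x|-ct)}$. The maximum principle in $|x|\le ct$ then gives $B\le C\vartheta$ everywhere, so $S\le C\vartheta/\lambda$. For small $\vartheta$, the signal never reaches $\eps$ and these bounds hold for all time. Invasion follows from Propositions~\ref{noignition} and~\ref{escape}.
\end{proof}

Next, the all-or-nothing law can fail at the threshold itself.

\begin{proposition}\label{critical}
Let $\beta=0$, $d_B=d_S=1$ and $g=g_*=r$. Then the tumor is eradicated, but not exponentially.
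\end{proposition}
\begin{proof}
Here $a\ge r$. For each $L$, for large $t$ and $|x|\le m(t)+L$,
\[
B(t,x)\ge C^{-1}t^{-d/2}\exp\Big(rt-\frac{(|x|+C)^2}{4t}\Big)\ge\frac t{C_L}.
\]
By \eqref{Slow} and \eqref{kill}, $T\to0$ uniformly in each such region. Now use \eqref{gartner} and Theorem~\ref{main}(c).
\end{proof}

Finally, a sharp threshold survives when crowding keeps the bacteria bounded. It moves from $g_*$ to $g^*$.

\begin{proposition}
Add the term $-\zeta B^2$, $\zeta>0$, to the bacterial equation. If $g<g^*$, the tumor always invades. If $g>g^*$ and $\zeta$ is below a structural constant, it is always eradicated exponentially.
\end{proposition}
\begin{proof}
Now $B$ is bounded, and $\zeta B\le2A$ for large $t$.

Let $g<g^*$. Step 1 of Proposition~\ref{confine} applies with $\nu=c_T/(2d_B)$, since the new term is nonpositive. For large $M$, contact is excluded in $|x|\ge m(t)+L_\eps$ by \eqref{ahead}, and elsewhere by the boundedness of $B$. So the inequality \eqref{conf} holds for this $\nu$. As $B$ is bounded, it also holds for every smaller $\nu>0$, and Proposition~\ref{escape} applies.

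Let $g>g^*$, and choose $c_1>c_T$ and $\eps>0$ with $g-c_1^2/(4d_B)=4\eps$. At large times \eqref{Blow}, \eqref{Slow} and Lemma~\ref{clear} hold with $3A$ in place of $A$, uniformly in $\zeta$. Choose $K$, $\Phi_v$ and $N_\eps\ge1$ as in Lemma~\ref{ignite}, with $K$ so large that $q_1(t-1,x)\ge K$ also implies $S(t,x)\ge c_1^2/4$. Require $\zeta N_\eps\Phi_v\le\eps$ for all $|v|\le c_1$.

For $|v|=c_1$ and large $t$, the function $\vartheta e^{\eps t}\Phi_v(x-tv)$ is a subsolution as long as $\vartheta e^{\eps t}\le N_\eps$, by \eqref{ball} and \eqref{ahead}. Taking $\vartheta$ small shows that $q_1\ge N_\eps$ at some late point $(t_0,x_0)$. From there, the induction of Lemma~\ref{ignite} applies with the subsolutions $\Phi_v(x-sv)$, $|v|\le c_1$. It gives $q_1(t_0+s,x)\ge K$ for $s\ge\tau$ and $|x-x_0|\le c_1s$. Thus, for $c_T<c<c_1$ and large $t$, we have $S\ge c^2/4$ in $|x|\le ct$. Step 2 of Theorem~\ref{main} gives exponential decay.
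\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} D.~G. Aronson and H.~F. Weinberger, Multidimensional nonlinear diffusion arising in population genetics, \emph{Adv. Math.} 30 (1978), 33--76.
\bibitem{Bi} J.~D. Biggins, Spreading speeds in reducible multitype branching random walk, \emph{Ann. Appl. Probab.} 22 (2012), 1778--1821.
\bibitem{Br} M. Bramson, Maximal displacement of branching Brownian motion, \emph{Comm. Pure Appl. Math.} 31 (1978), 531--581.
\bibitem{Du} A. Ducrot, On the large time behaviour of the multi-dimensional Fisher--KPP equation with compactly supported initial data, \emph{Nonlinearity} 28 (2015), 1043--1076.
\bibitem{DGM} A. Ducrot, T. Giletti and H. Matano, Spreading speeds for multidimensional reaction-diffusion systems of the prey-predator type, \emph{Calc. Var. Partial Differential Equations} 58 (2019); arXiv:1907.02592.
\bibitem{DJ} A. Ducrot and Z. Jin, Spreading speeds for time heterogeneous prey--predator systems with diffusion, \emph{Nonlinear Anal. Real World Appl.} 74 (2023).
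\bibitem{FL} A. Farkane and D. Lassounon, Mathematical modeling of cancer--bacterial therapy: analysis and numerical simulation via physics-informed neural networks, arXiv:2603.19326 (2026).
\bibitem{Ga} J. G\"artner, Location of wave fronts for the multi-dimensional KPP equation and Brownian first exit densities, \emph{Math. Nachr.} 105 (1982), 317--351.
\bibitem{HNRR} F. Hamel, J. Nolen, J.-M. Roquejoffre and L. Ryzhik, A short proof of the logarithmic Bramson correction in Fisher--KPP equations, \emph{Netw. Heterog. Media} 8 (2013), 275--289.
\bibitem{Ho} M. Holzer, Anomalous spreading in a system of coupled Fisher--KPP equations, \emph{Physica D} 270 (2014), 1--10.
\bibitem{Ji} Z. Jin, Spreading speeds for prey-predator systems in a shifting environment: a short proof, arXiv:2606.14059 (2026).
\bibitem{MCBS} S. Madec, J. Casas, G. Barles and C. Suppo, Bistability induced by generalist natural enemies can reverse pest invasions, \emph{J. Math. Biol.} 75 (2017); arXiv:1509.02102.
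\bibitem{MH} N. Mohammadnejad and T. Hillen, Travelling waves in a mathematical model for oncolytic virotherapy, arXiv:2601.02568 (2026).
\bibitem{MDF} D. Morselli, M.~E. Delitala and F. Frascoli, Agent-based and continuum models for spatial dynamics of infection by oncolytic viruses, arXiv:2305.12386 (2023).
\bibitem{OL} M.~R. Owen and M.~A. Lewis, How predation can slow, stop or reverse a prey invasion, \emph{Bull. Math. Biol.} 63 (2001), 655--684.
\bibitem{RRR} J.-M. Roquejoffre, L. Rossi and V. Roussier-Michon, Sharp large time behaviour in $N$-dimensional Fisher--KPP equations, \emph{Discrete Contin. Dyn. Syst.} 39 (2019), 7265--7290.
\bibitem{WLL} H.~F. Weinberger, M.~A. Lewis and B. Li, Anomalous spreading speeds of cooperative recursion systems, \emph{J. Math. Biol.} 55 (2007), 207--222.
\end{thebibliography}
\end{document}
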